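# Counting the Comparisons Needed when the Choice of a Risk Measure is Ambiguous

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference robust risk minimization replaces an unknown convex risk measure with the most pessimistic one that agrees with some axioms and some pairwise comparisons. Experiments suggest that few comparisons are needed when law invariance is among the axioms, and very many otherwise. We study how many are needed, in the worst case over decision makers who answer without error, for the robust measure to be within $\varepsilon$ of the true one on all losses with values in $[0,1]$. For $M\ge3$ outcomes and $\varepsilon$ below an absolute constant, we determine the logarithm of this number up to absolute constant factors. Without law invariance it is $M\log(1/\varepsilon)$. With law invariance and equally likely outcomes it passes through three regimes as $\varepsilon$ decreases. For fixed $\varepsilon<1/4$ and large $M$, the number itself then lies between two powers of $\log M$, with exponents $1/(8\varepsilon)-1$ and $1/(2\varepsilon)+1$. Neither scale invariance nor adaptive questioning changes the order of the logarithm. When law invariance holds only within the cells of a partition, the orders add over the cells. Finally, over all finite distributions on $[0,1]$ with rational probabilities, one infinite questionnaire gives uniform convergence for every law-invariant decision maker, although no rule can tell when to stop.

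## 1 Introduction

A decision maker may accept the axioms of convex risk measures (Föllmer and Schied (2002)) and still be unable to name the measure that describes her. Delage and Li (2018) proposed to ask her which further axioms she accepts, to have her compare pairs of payoffs, and then to minimize the largest risk that is consistent with her answers. They showed that this leads to tractable convex programs.

Their portfolio experiment contains a contrast that their theory does not address. With law invariance, about ten certainty equivalents were enough to recommend a good portfolio. Without it, the number appeared impractical. They left open whether better chosen questions would close this gap. They also remarked that the axiom could itself be approximated by a long enough list of comparisons. Wu et al. (2020) observed a similar advantage of law invariance for quasi-concave choice functions.

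Existing work on elicitation mostly concerns narrower models or other objectives. Cheng et al. (2023) identify a spectral risk measure with a bounded Lipschitz spectrum at the rate $N^{-1/2}$, up to a logarithm, from $N$ binary questions. Zhang et al. (2026) design adaptive questions for shortfall measures based on prospect theory. Chambers et al. (2021) study the recovery of preferences from random choice data, and Basu and Echenique (2020) study the VC dimension of models of ambiguity. Škulj (2016) bounds the disagreement between coherent models that agree on a given finite list of payoffs. None of these answers the following question:

> "How many comparisons does it take before the preference robust risk measure is close to the true one, and how many does each axiom save?"

Let $N$ be the number of comparisons that guarantees accuracy $\varepsilon$ on all losses with values in $[0,1]$, over $M\ge3$ equally likely outcomes. For $\varepsilon$ below an absolute constant, we prove the following orders, with or without scale invariance.

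| Law invariance | Range of $\varepsilon$ | Order of $\log N$ |
|---|---|---|
| no | any | $M\log(1/\varepsilon)$ |
| yes | $\varepsilon\ge1/\log M$ | $\varepsilon^{-1}\log(2+\varepsilon\log M)$ |
| yes | $M^{-2}\le\varepsilon<1/\log M$ | $\sqrt{\varepsilon^{-1}\log(2+M^2\varepsilon)}$ |
| yes | $\varepsilon<M^{-2}$ | $M\log(2+1/(M^2\varepsilon))$ |

At fixed accuracy, law invariance therefore lowers the number of questions from exponential in $M$ to polynomial in $\log M$. The upper bounds use a questionnaire fixed in advance, in which lotteries are compared with sure amounts. The lower bounds hold against adaptive strategies that may ask about arbitrary payoffs. To our knowledge, these are the first matching bounds for the full classes of law-invariant convex and coherent risk measures.

Section 2 defines the problem and gives our general tools. Section 3 proves the table and then treats partial law invariance and arbitrary distributions. Section 4 returns to the portfolio experiment and shows that replacing law invariance by comparisons can cost exponentially many questions for one explicit spectral risk measure. Section 5 concludes. The longer proofs are in the appendices.

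**Remark 1.1.** The first row of the table is a benchmark and follows the classical approximation theory of convex bodies (Dudley (1974), Bronshtein (1976)). Grouping sorted coordinates on a geometric scale is also a known device. It is used to approximate symmetric norms within a multiplicative factor by Rudelson (2016), Andoni et al. (2017), and Chakrabarty and Swamy (2019), the last with polynomially many ordered norms. Our error is additive, and the resulting dependence on $M$ is different.

## 2 The Conservatism of a Preference Robust Risk Measure

Let $\Omega=\{1,\dots,M\}$. To avoid signs we describe a payoff $Z$ by its loss $L=-Z\in\mathbb R^M$. The set $\mathfrak R$ of convex risk measures consists of the non-decreasing convex functions $\rho:\mathbb R^M\to\mathbb R$ with $\rho(0)=0$ and $\rho(L+t)=\rho(L)+t$. The subset $\mathcal R_{Coh}$ contains those that are positively homogeneous. The subset $\mathcal R_{Law}$ contains those that are law invariant for the uniform probability, that is, invariant under permutations of $\Omega$.

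The decision maker has a true measure $\rho$ in a known class $\mathcal C$. A question is a pair $(W,Y)$ of vectors in $\mathbb R^M$. Her answer says whether $\rho(W)\le\rho(Y)$ and whether $\rho(Y)\le\rho(W)$. The inequalities that hold are recorded as ordered pairs in a set $\mathcal E$, and the preference robust risk measure is

$$\varrho(L):=\sup\{\rho'(L)\mid\rho'\in\mathcal C,\ \rho'(W)\le\rho'(Y)\ \ \forall\,(W,Y)\in\mathcal E\}\ \ge\ \rho(L).$$

The choices $\mathcal C=\mathfrak R$, $\mathcal R_{Coh}$, $\mathcal R_{Law}$ and $\mathcal R_{Coh}\cap\mathcal R_{Law}$ give the four sets $\mathcal R_{El}$, $\mathcal R_{CE}$, $\mathcal R_{LE}$ and $\mathcal R_{CLE}$ of Delage and Li. Every class that we consider is closed under finite maxima.

**Definition 2.1.** *The conservatism of $\varrho$ is*
$$\Delta:=\sup_{L\in[0,1]^M}\big(\varrho(L)-\rho(L)\big).$$
*We let $N_{\mathcal C}(M,\varepsilon)$ be the least $N$ such that some deterministic strategy, asking at most $N$ adaptively chosen questions, achieves $\Delta\le\varepsilon$ for every $\rho\in\mathcal C$.*

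The interval $[0,1]$ only fixes the origin and the unit of money. If $\Delta\le\varepsilon$, then one interview serves for every later decision problem with losses in this range. Indeed, a minimizer $x^*$ of $\varrho(L(x))$ satisfies, for all feasible $x$,
$$\rho(L(x^*))\le\varrho(L(x^*))\le\varrho(L(x))\le\rho(L(x))+\varepsilon .$$

Throughout, $\log$ is in base 2 and $[j]=\{1,\dots,j\}$. The symbols $c$, $C$ and $\varepsilon_0$ denote positive absolute constants whose values may change between statements. We write $f\asymp g$ when $cg\le f\le Cg$.

**Lemma 2.2.** *Let every member of $\mathcal C$ be 1-Lipschitz for a pseudometric $d$. Let $\mathcal S\subset[0,1]^M$ be a $\delta$-net, meaning that each point of $[0,1]^M$ is within distance $\delta$ of $\mathcal S$. Then comparing each $G\in\mathcal S$ with each of the sure losses $\delta,2\delta,\dots,\lceil1/\delta\rceil\delta$ gives $\Delta\le3\delta$.*

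*Proof.* Since $\rho(G)\in[0,1]$, one of these sure losses lies in $[\rho(G),\rho(G)+\delta]$. Every $\rho'$ consistent with the answers thus has $\rho'(G)\le\rho(G)+\delta$. If $d(L,G)\le\delta$, then $\rho'(L)\le\rho(G)+2\delta\le\rho(L)+3\delta$. □

For lower bounds, consider a family $(\pi_\sigma,L_\sigma)_{\sigma\in\Sigma}$ of at least two coherent measures $\pi_\sigma\in\mathcal C$ and losses $L_\sigma\in[0,1]^M$. We call it *$\gamma$-separated* if
$$\pi_\sigma(L_\sigma)-\pi_\tau(L_\sigma)\ge\gamma\qquad\forall\,\tau\ne\sigma .$$

**Lemma 2.3.** *A $\gamma$-separated family gives $N_{\mathcal C}(M,\varepsilon)\ge|\Sigma|/2$ for every $\varepsilon<\gamma$.*

*Proof.* Run a strategy with $N<|\Sigma|/2$ questions against $\rho_\Sigma:=\max_\tau\pi_\tau$. For each of the at most $2N$ losses that it presents, mark one index that attains the maximum. Some index $\sigma$ remains unmarked. The measure $\rho:=\max_{\tau\ne\sigma}\pi_\tau$ agrees with $\rho_\Sigma$ on every loss presented, so it produces the same questions and answers. For this decision maker,
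$$\varrho(L_\sigma)\ge\rho_\Sigma(L_\sigma)\ge\rho(L_\sigma)+\gamma.\qquad\square$$

**Remark 2.4.** The proof still applies if each answer reveals the exact certainty equivalents of both losses. It also shows that any other estimator errs by at least $\gamma/2$ for one of $\rho$ and $\rho_\Sigma$. Moreover, the conservatism affects decisions. Among the mixtures of $L_\sigma$ with a sure loss slightly below $\rho_\Sigma(L_\sigma)$, the robust solution is the sure loss, and its regret can be made arbitrarily close to $\gamma$ or larger.

We build separated families with a weighted form of the greedy argument of Gilbert (1952).

**Lemma 2.5.** *Let $\Sigma_1,\dots,\Sigma_p$ be finite sets with at least 16 elements each. Put $H=\sum_b\log|\Sigma_b|$ and $w_b=\log|\Sigma_b|/H$. There is a set $\Sigma\subset\prod_b\Sigma_b$ with $\log|\Sigma|\ge H/4$ in which any two distinct words differ on coordinates of total weight at least $1/2$.*

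*In particular, for integers $p\ge1$ and $A\ge16$, there is a set $X\subset[0,1]^{2p}$ such that*
$$\log|X|\ge\frac p4\log A,\qquad(x-y)^\top x\ge\frac p{4A^2}\quad\text{for distinct }x,y\in X.\tag{1}$$

*Proof.* At most $2^p2^{H/2}\le2^{3H/4}$ words differ from a given word on coordinates of total weight below $1/2$. Greedy selection among the $2^H$ words proves the first claim.

For the second, let each $\Sigma_b$ consist of $A$ equally spaced points on the quarter unit circle in $[0,1]^2$, endpoints included. These points are at least $1/A$ apart. All words have the same Euclidean norm, so $(x-y)^\top x=\frac12\|x-y\|_2^2\ge\frac12\cdot\frac p2A^{-2}$. □

## 3 Counting the Comparisons

### 3.1 The case of convex and coherent risk measures

We begin with the benchmark, whose proof shows how the lemmas fit together.

**Proposition 3.1.** *Let $\mathcal C$ be $\mathfrak R$ or $\mathcal R_{Coh}$. For $M\ge3$ and $0<\varepsilon\le\varepsilon_0$,*
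$$\log N_{\mathcal C}(M,\varepsilon)\asymp M\log(1/\varepsilon).$$

*Proof.* Convex risk measures are 1-Lipschitz for the maximum norm. Lemma 2.2, applied to a grid with $\delta=\varepsilon/3$, gives the upper bound.

For the lower bound, take $X$ from (1) with $p=\lfloor(M-1)/2\rfloor\ge M/4$ and $A=\lfloor1/(3\sqrt\varepsilon)\rfloor$. Let $L_x$ be $x$ followed by zeros. Let $\pi_x$ be the expectation that gives probability $x_i/(2p)$ to outcome $i\le2p$, and the remaining probability to outcome $M$. Then
$$\pi_x(L_x)-\pi_y(L_x)=\frac{(x-y)^\top x}{2p}\ge\frac1{8A^2}>\varepsilon ,$$
and Lemma 2.3 applies. □

### 3.2 The case of law-invariant risk measures

For $M\ge1$ and $0<\varepsilon\le1/2$, define
$$\Psi(M,\varepsilon):=\begin{cases}\varepsilon^{-1}\log(2+\varepsilon\log M)&\text{if }\varepsilon\log M\ge1,\\[2pt] \sqrt{\varepsilon^{-1}\log(2+M^2\varepsilon)}&\text{if }\varepsilon\log M<1\le M^2\varepsilon,\\[2pt] M\log\big(2+1/(M^2\varepsilon)\big)&\text{if }M^2\varepsilon<1.\end{cases}$$
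Adjacent formulas have the same order at their common boundary. Hence multiplying $\varepsilon$ by a constant does not change the order of $\Psi$. The formulas also give
$$\Psi(M,\varepsilon)\ge c\log(1/\varepsilon)\ \text{ for all }M,\qquad\Psi(M,\varepsilon)\le C\log(1/\varepsilon)\ \text{ for }M\le4.\tag{2}$$

Our main result is the following.

**Proposition 3.2.** *Let $\mathcal C$ be $\mathcal R_{Law}$ or $\mathcal R_{Coh}\cap\mathcal R_{Law}$. For $M\ge3$ and $0<\varepsilon\le\varepsilon_0$,*
$$\log N_{\mathcal C}(M,\varepsilon)\asymp\Psi(M,\varepsilon).$$
*The upper bound is achieved by comparisons with sure losses that are all chosen in advance.*

Let $S_L(j)$ be the sum of the $j$ largest entries of $L$. Then $V_L(j):=S_L(j)/j$ is the conditional value at risk (CVaR) of $L$ at level $j/M$. We use the pseudometric
$$d(L,G):=\max_{j\in[M]}|V_L(j)-V_G(j)|.$$
It is natural in view of the representation of Kusuoka (2001), although we need only the following standard fact.

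**Lemma 3.3.** *Every $\rho\in\mathcal R_{Law}$ is 1-Lipschitz for $d$.*

*Proof.* Put $G'=G+d(L,G)$, so that $S_L(j)\le S_{G'}(j)$ for all $j$. These inequalities imply $L\le PG'$ for some doubly stochastic matrix $P$ (Marshall et al. (2011), 5.A.9 and 2.B.2). By Birkhoff (1946), $P$ is a convex combination of permutation matrices. Monotonicity, convexity and law invariance give $\rho(L)\le\rho(G')=\rho(G)+d(L,G)$. □

The lower bound uses spectral risk measures (Acerbi (2002)). Let $h$ be concave and non-decreasing on $[0,M]$, with $h(0)=0$ and $h(M)=1$. The associated measure $\pi_h$ gives the weight $h(j)-h(j-1)$ to the $j$-th largest entry of a loss. It is coherent and law invariant, and
$$\pi_h\Big(\sum_j\mu_j\mathbf 1_{[j]}\Big)=\sum_j\mu_jh(j)\qquad\text{whenever }\mu\ge0.\tag{3}$$

The two halves of the argument are proved in Appendices A and B.

**Lemma 3.4.** *For $M\ge1$ and $0<\varepsilon\le1/2$, the cube $[0,1]^M$ has an $\varepsilon$-net $\mathcal S$ for $d$ with $\log|\mathcal S|\le C\Psi(M,\varepsilon)$.*

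**Lemma 3.5.** *For $M\ge3$ and $0<\varepsilon\le\varepsilon_0$, there is a $\gamma$-separated family of spectral risk measures with $\gamma>\varepsilon$ and $\log|\Sigma|\ge c\Psi(M,\varepsilon)$.*

*Proof of Proposition 3.2.* Lemmas 2.2, 3.3 and 3.4 give
$$\log N_{\mathcal C}\le C\Psi(M,\varepsilon/3)+\log\lceil3/\varepsilon\rceil .$$
Lemmas 2.3 and 3.5 give $\log N_{\mathcal C}\ge c\Psi(M,\varepsilon)-1$. By (2), both additive terms can be absorbed when $\varepsilon_0$ is small. □

The three regimes have a simple interpretation. At coarse accuracy, a loss is described by about $1/\varepsilon$ tail probabilities, and only the order of magnitude of each one matters. There are about $\log M$ such orders of magnitude. At intermediate accuracy, the curvature of $S_L$ within each of them must also be resolved. Below $M^{-2}$, individual outcomes become visible.

The first regime is the one that applies when scenarios are added at fixed accuracy. There we can give explicit exponents, which are proved in Appendix C.

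**Proposition 3.6.** *Let $\mathcal C$ be as in Proposition 3.2 and fix $0<\varepsilon<1/4$. There are constants $c_\varepsilon,C_\varepsilon>0$ such that, for all sufficiently large $M$,*
$$c_\varepsilon(\log M)^{\max\{1,\ 1/(8\varepsilon)-1\}}\ \le\ N_{\mathcal C}(M,\varepsilon)\ \le\ C_\varepsilon(\log M)^{\lfloor1/(2\varepsilon)\rfloor+1}.$$
*The upper bound compares sure losses with lotteries that take at most $\lfloor1/(2\varepsilon)\rfloor+2$ values.*

### 3.3 The case of law invariance within a partition

Delage and Li give the example of an investor who cares whether a loss occurs during a recession. To model her, partition $\Omega$ into cells of sizes $M_1,\dots,M_r$, with equally likely outcomes inside each cell. Let $\mathcal R_{Part}$ be the set of convex risk measures that are invariant under permutations within cells. One cell gives $\mathcal R_{Law}$, and $M$ cells give $\mathfrak R$.

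**Proposition 3.7.** *Let $\mathcal C$ be $\mathcal R_{Part}$ or $\mathcal R_{Coh}\cap\mathcal R_{Part}$. For $M\ge3$ and $0<\varepsilon\le\varepsilon_0$, with constants that do not depend on the partition,*
$$\log N_{\mathcal C}(M,\varepsilon)\asymp\sum_{b=1}^r\Psi(M_b,\varepsilon).$$

*Proof.* Applying the proof of Lemma 3.3 cell by cell shows that the members of $\mathcal R_{Part}$ are 1-Lipschitz for the maximum of the cellwise distances $d$. A product of nets from Lemma 3.4 then gives the upper bound.

For the lower bound, call each cell of size at least 3 a block. Merge the smaller cells into blocks of size 3 or 4, leaving out at most two outcomes. There is at least one block. By (2), the sum of $\Psi$ over the blocks has the same order as the sum over the cells.

On each block $b$, take a family $\Sigma_b$ from Lemma 3.5 with separation above $2\varepsilon$. By (2), $|\Sigma_b|\ge16$ when $\varepsilon_0$ is small. Let $\Sigma$ and $w$ be given by Lemma 2.5. For $\sigma\in\Sigma$, let $L_\sigma$ equal $L_{\sigma_b}$ on block $b$ and zero on the outcomes left out. Define
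$$\pi_\sigma(L):=\sum_bw_b\,\pi_{\sigma_b}(L|_b).$$
This measure belongs to $\mathcal C$. For $\tau\ne\sigma$, each block with $\tau_b\ne\sigma_b$ contributes more than $2\varepsilon w_b$ to $\pi_\sigma(L_\sigma)-\pi_\tau(L_\sigma)$, and the other blocks contribute zero. The separation therefore exceeds $\varepsilon$. Since $\log|\Sigma|\ge\frac14\sum_b\log|\Sigma_b|$, Lemma 2.3 completes the proof. □

**Example 3.1.** An investor who distinguishes recessions from other years, and is otherwise law invariant, needs only a power of $\log M$ questions at fixed accuracy. The exponent grows in proportion to the number of large cells that she distinguishes.

### 3.4 The case of arbitrary distributions

Delage and Li also allow all finite distributions with rational probabilities, by lifting them to a common uniform space. In this subsection, a law-invariant convex risk measure is a function of such distributions whose restriction to every uniform space belongs to $\mathcal R_{Law}$. The supremum defining $\Delta$ runs over all such distributions on $[0,1]$.

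Proposition 3.6 shows that these distributions do not form a totally bounded set for $d$, so the usual compactness argument is unavailable. Uniform convergence holds nevertheless.

**Proposition 3.8.** *The following hold with or without scale invariance.*

1. *Enumerate, in any order, the comparisons between a lottery with rational probabilities and rational values in $[0,1]$ and a rational sure loss in $[0,1]$. For every law-invariant convex $\rho$, the conservatism after the first $N$ questions tends to zero.*
2. *For $\varepsilon<1$, no strategy both stops after finitely many questions and achieves $\Delta\le\varepsilon$ for every decision maker in the class.*

*Proof.* Let $\delta=1/Q$ for a positive integer $Q$, and let $U$ be uniform on $(0,1)$. For $k\in\{0,1,\dots,\infty\}^Q$, define
$$G_k:=\delta\sum_{i=1}^Q\mathbf 1\{U\le(1+\delta)^{-k_i}\}.$$
Increasing $k$ decreases $G_k$.

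For $t\in\{\delta,2\delta,\dots,1\}$, let $K_t=\{k\mid\rho(G_k)\le t\}$. The lemma of Dickson (1913) states that every subset of $\mathbb N^Q$ has a finite subset such that each element lies above one of its members. This extends to $K_t$ by splitting it according to which coordinates are infinite. Once the corresponding finitely many lotteries have been compared with $t$, every consistent $\rho'$ satisfies $\rho'(G_k)\le t$ for all $k\in K_t$. After finitely many questions, therefore, $\rho'(G_k)\le\rho(G_k)+\delta$ for all $k$.

Given $L$, let $k_i$ be the least index with $(1+\delta)^{-k_i}\le P(L\ge i\delta)$. Represent $L$ and $G_k$ in decreasing order on a common uniform space. Then $G_k\le L$ and $d(L,G_k)\le2\delta$. Here one $\delta$ comes from rounding the values, and the other from reducing each tail probability by a factor of at most $1+\delta$. Lemma 3.3 gives $\rho'(L)\le\rho(L)+3\delta$, which proves the first claim.

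For the second claim, run the strategy against the maximum loss. Let $M$ be a common denominator of all probabilities that it uses before stopping. CVaR at level $1/M$ gives the same answers. On a unit loss with probability $1/(KM)$, the two measures differ by $1-1/K$, which exceeds $\varepsilon$ for large $K$. □

## 4 The Portfolio Experiment Revisited

The decision makers behind our lower bounds are maxima of many spectral measures, whereas the investor simulated by Delage and Li is spectral. Such an investor can be much easier to elicit, but in general only if the adviser uses law invariance. In the next result, the adviser does not assume that $\rho$ is spectral.

**Proposition 4.1.**

1. *If $\rho$ is spectral and $\mathcal C$ is $\mathcal R_{Law}$ or $\mathcal R_{Coh}\cap\mathcal R_{Law}$, then $\lceil1/\varepsilon\rceil\lceil\log(M+1)\rceil$ adaptive comparisons give $\Delta\le\varepsilon$.*
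2. *Let 6 divide $M$, and let $\rho(L)=\frac13V_L(M/3)+\frac23V_L(2M/3)$. If $\mathcal C$ is $\mathfrak R$ or $\mathcal R_{Coh}$, then every list of fewer than $\frac12e^{M/300}$ comparisons leaves $\Delta\ge1/12$, even if the list is chosen with knowledge of $\rho$.*

*Proof.* Put $Q=\lceil1/\varepsilon\rceil$. For each $i\in[Q]$, find by bisection the largest $j\in\{0,\dots,M\}$ with $\rho(\mathbf 1_{[j]})\le i/Q$. By monotonicity, every consistent $\rho'$ then satisfies $\rho'(\mathbf 1_{[j]})\le\rho(\mathbf 1_{[j]})+1/Q$ for all $j$. A sorted $L\in[0,1]^M$ is a convex combination of these indicators and zero. Convexity of $\rho'$ and (3) give the first claim.

For the second claim, note that $M\rho(G)$ is the sum of all entries of $G$, plus the sum of its top third, minus the sum of its bottom third. Draw independent uniform signs $\xi_1,\xi_3,\dots,\xi_{M-1}$ and set $\xi_{2i}=-\xi_{2i-1}$. Then $q_i=(1+\frac56\xi_i)/M$ defines a probability vector.

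Fix $G$, translated so that some entry of its middle third $I$ is zero. Let $B=\max_{i\in I}|G_i|$. The top third is non-negative and the bottom third is non-positive. On one of the two, every entry has absolute value at least $B$. Hence
$$M\big(q^\top G-\rho(G)\big)=\frac56\sum_i\xi_iG_i-\sum_{i\notin I}|G_i|\ \le\ \frac56\sum_{i\in I}\xi_iG_i-\frac{BM}{18}.$$
The last sum is a combination of independent signs whose squared coefficients total at most $2B^2M/3$. For signs with coefficients $a_k$, the inequality of Hoeffding (1963) bounds the probability of exceeding $t>0$ by $\exp(-t^2/(2\sum_ka_k^2))$. Taking $t=BM/15$ gives
$$P\big(q^\top G>\rho(G)\big)\le e^{-M/300}.$$
If $B=0$, this probability is zero.

By a union bound, there is a $q$ for which the coherent measure $L\mapsto\max\{\rho(L),q^\top L\}$ agrees with $\rho$ on every loss in the list. At $L=(1+\xi)/2$, we have $q^\top L=11/12$ and $\rho(L)=10/12$. □

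**Example 4.1.** The simulated investor uses $\bar\rho=0.1\,\mathrm{CVaR}_{20\%}+0.9\,E$ on 13 outcomes. Equivalently,
$$\bar\rho(L)=\max\Big\{q^\top L\ \Big|\ \sum_iq_i=1,\ \ \frac{0.9}{13}\le q_i\le\frac{1.4}{13}\Big\}.$$
A coherent measure is a maximum of expectations. The certainty equivalents of the 26 losses $\mathbf 1_{\{i\}}$ and $1-\mathbf 1_{\{i\}}$ force all of these expectations to satisfy the displayed bounds. With these answers, $\varrho=\bar\rho$ under $\mathcal R_{CE}$. Under $\mathcal R_{CLE}$, two of the 26 are enough.

The slow convergence reported for $\mathcal R_{CE}$ was therefore due to the choice of questions, as Delage and Li hoped. Proposition 4.1 shows that this remedy fails on large outcome spaces already for a mixture of two CVaRs.

## 5 Conclusion

We have determined the order of the logarithm of the number of comparisons that each of the four sets of Delage and Li requires for uniform accuracy. In the worst case, law invariance reduces an exponential number of questions to a polylogarithmic one. Scale invariance and adaptivity affect only the constant in front of the logarithm.

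These results assume error-free answers, and the constants are far too crude to prescribe an interview on 13 outcomes. Proposition 3.6 also leaves a factor of about four between the two exponents for small $\varepsilon$. Finding the exact exponent, and deciding whether adaptivity lowers it, are natural next steps.

## References

Acerbi, C. 2002. Spectral measures of risk: A coherent representation of subjective risk aversion. *Journal of Banking & Finance* **26**(7) 1505–1518.

Andoni, A., H. L. Nguyen, A. Nikolov, I. Razenshteyn, E. Waingarten. 2017. Approximate near neighbors for general symmetric norms. *Proceedings of STOC*. arXiv:1611.06222.

Basu, P., F. Echenique. 2020. On the falsifiability and learnability of decision theories. *Theoretical Economics* **15** 1279–1305.

Birkhoff, G. 1946. Three observations on linear algebra. *Universidad Nacional de Tucumán Revista Serie A* **5** 147–151.

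Birman, M. Š., M. Z. Solomjak. 1967. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik* **2** 295–317.

Bronshtein, E. M. 1976. ε-entropy of convex sets and functions. *Siberian Mathematical Journal* **17** 393–398.

Chakrabarty, D., C. Swamy. 2019. Approximation algorithms for minimum norm and ordered optimization problems. *Proceedings of STOC*.

Chambers, C. P., F. Echenique, N. S. Lambert. 2021. Recovering preferences from finite data. *Econometrica* **89**(4) 1633–1664.

Cheng, Z., A. Coache, S. Jaimungal. 2023. Eliciting risk aversion with inverse reinforcement learning via interactive questioning. arXiv:2308.08427.

Delage, E., J. Y. Li. 2018. Minimizing risk exposure when the choice of a risk measure is ambiguous. *Management Science* **64**(1) 327–344. We refer to the manuscript of January 30, 2015.

Dickson, L. E. 1913. Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors. *American Journal of Mathematics* **35** 413–422.

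Dudley, R. M. 1974. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory* **10** 227–236.

Föllmer, H., A. Schied. 2002. Convex measures of risk and trading constraints. *Finance and Stochastics* **6**(4) 429–447.

Gilbert, E. N. 1952. A comparison of signalling alphabets. *Bell System Technical Journal* **31** 504–522.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58** 13–30.

Kusuoka, S. 2001. On law invariant coherent risk measures. *Advances in Mathematical Economics* **3** 83–95.

Marshall, A. W., I. Olkin, B. C. Arnold. 2011. *Inequalities: Theory of Majorization and Its Applications*. 2nd ed. Springer.

Rudelson, M. 2016. On the complexity of the set of unconditional convex bodies. *Discrete & Computational Geometry* **55** 185–202.

Škulj, D. 2016. Errors bounds for finite approximations of coherent lower previsions on finite probability spaces. arXiv:1609.05661.

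Varshamov, R. R. 1973. A class of codes for asymmetric channels and a problem from the additive theory of numbers. *IEEE Transactions on Information Theory* **19**(1) 92–95.

Wu, J., W. B. Haskell, W. Huang, H. Xu. 2020. Efficiently computing the quasiconcave envelope with incomplete information. arXiv:2008.13309.

Zhang, S., E. Delage, H. Xu. 2026. Adaptive preference elicitation in preference robust CPT-based shortfall. arXiv:2611.02059.

## A Proof of Lemma 3.4

We encode $S_L$ at successively finer resolutions, in the spirit of Birman and Solomjak (1967). The grid is adapted to the logarithmic scale of tail probabilities.

Let $n=\lceil\log M\rceil$. Sort $L$ in decreasing order and pad it with zeros to length $2^n$. This does not change $V_L(j)$ for $j\le M$.

**The coefficients.** The points of level 0 are $1,2,4,\dots,2^n$, with coefficients $a_j=V_L(j)$. These coefficients form a non-increasing sequence in $[0,1]$.

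For $1\le\ell\le n$, the points of level $\ell$ are the odd multiples $j$ of $t=2^{s-\ell}$ in $(2^s,2^{s+1})$, for $\ell\le s<n$. Every integer in $[2^n]$ has exactly one level, and $j\pm t$ have lower levels than $j$. Define
$$a_j:=2^{-s}\Big(S_L(j)-\tfrac12S_L(j-t)-\tfrac12S_L(j+t)\Big).$$
Since $L$ is sorted,
$$0\le a_j\le2^{-\ell-1}(L_{j-t+1}-L_{j+t}).$$
Within one level the intervals $(j-t,j+t]$ are disjoint, so the coefficients of level $\ell\ge1$ sum to at most $2^{-\ell}$.

**The encoding.** Choose $\ell_0\in\{0,\dots,n\}$ and put $\delta_\ell=\varepsilon\,2^{-|\ell-\ell_0|/2}/6$. Then $\sum_\ell\delta_\ell\le\varepsilon$. For each point $j$ of level $\ell$, record the integer $\lfloor a_j/\delta_\ell\rfloor$.

Suppose that $L$ and $G$ have the same record, and let $D=S_L-S_G$. At level 0 we have $|D(j)|\le j\delta_0$. At level $\ell\ge1$,
$$|D(j)|\le\tfrac12|D(j-t)|+\tfrac12|D(j+t)|+2^s\delta_\ell .$$
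Since $2^s\le j$, induction gives $|D(j)|\le j(\delta_0+\dots+\delta_\ell)$. Thus $d(L,G)\le\varepsilon$. One representative in $[0,1]^M$ for each record that occurs therefore gives an $\varepsilon$-net.

**The count.** The record of level $\ell$ is a vector of at most $u_\ell$ non-negative integers with sum at most $v_\ell$, where
$$u_\ell:=2^\ell(n-\ell+1),\qquad v_\ell:=2^{-\ell}/\delta_\ell .$$
At level 0 this holds after replacing the non-increasing record by its successive differences and its last term. The number of such vectors is at most $\binom{u_\ell+\lfloor v_\ell\rfloor}{u_\ell}$. Hence $\log|\mathcal S|\le\sum_\ell B(u_\ell,v_\ell)$, where
$$B(u,v):=\min\big\{u\log(e(1+v/u)),\ v\log(e(1+u/v))\big\}.$$
The function $B$ is non-decreasing in both arguments. It remains to choose $\ell_0$.

*Case 1: $\varepsilon\log M\ge1$.* Take $\ell_0=0$. Then $v_\ell=6\cdot2^{-\ell/2}/\varepsilon$ and $u_\ell/v_\ell\le2^{3\ell/2}(n+1)\varepsilon$. Therefore
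$$\log|\mathcal S|\le\frac C\varepsilon\sum_{\ell\ge0}2^{-\ell/2}\big(\ell+\log(2+\varepsilon\log M)\big)\le C\Psi .$$

*Case 2: $\varepsilon\log M<1\le M^2\varepsilon$.* Put $g(\ell)=4^\ell(n-\ell+1)$. We have $g(0)\le4/\varepsilon$, $g(n)\ge1/\varepsilon$ and $g(\ell+1)\le4g(\ell)$. The first index $\ell_0$ with $g(\ell_0)\ge1/\varepsilon$ thus also satisfies $g(\ell_0)\le4/\varepsilon$.

Let $K=u_{\ell_0}$, so that $2^{-\ell_0}/\varepsilon\le K$. For $i\ge0$,
$$u_{\ell_0+i}\le2^iK,\qquad v_{\ell_0+i}\le6\cdot2^{-i/2}K,$$
$$u_{\ell_0-i}\le(1+i)2^{-i}K,\qquad v_{\ell_0-i}\le6\cdot2^{3i/2}K.$$
The corresponding values of $B$ are at most $CK(1+i)2^{-i/2}$ and $CK(1+i)^22^{-i}$. Summing gives $\log|\mathcal S|\le CK$.

To bound $K$, put $m=n-\ell_0$. From $g(\ell_0)\ge1/\varepsilon$ and $4^n\le4M^2$ we get $4^m\le4M^2\varepsilon(m+1)$. Since $m+1\le2^m$, this gives $2^m\le4M^2\varepsilon$. Hence
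$$K^2=g(\ell_0)(m+1)\le C\varepsilon^{-1}\log(2+M^2\varepsilon)=C\Psi^2 .$$

*Case 3: $M^2\varepsilon<1$.* Take $\ell_0=n$. Then $u_{n-i}\le2M(1+i)2^{-i}$ and $v_{n-i}/u_{n-i}\le6\cdot2^{5i/2}/(M^2\varepsilon)$. Therefore
$$\log|\mathcal S|\le CM\sum_{i\ge0}(1+i)2^{-i}\Big(i+\log\big(2+1/(M^2\varepsilon)\big)\Big)\le C\Psi.\qquad\square$$

## B Proof of Lemma 3.5

We use two constructions. The first perturbs a logarithmic distortion function. The second moves CVaR levels across orders of magnitude.

**Lemma B.1.** *Let $a\ge1$ be real, and let $p\ge1$ and $A\ge16$ be integers. Suppose that either $3p\le a\ln(1+M/a)$, or $a=M\ge2p+1$. Then there is a $\gamma$-separated family of spectral risk measures with*
$$\gamma=\frac1{1536\,apA^2},\qquad\log|\Sigma|\ge\frac p4\log A .$$

*Proof.* Define integer nodes by $j_0=0$ and $j_i=j_{i-1}+g_i$, where $g_i=\lfloor z_{i-1}/a\rfloor$ and $z_i=a+j_i$. Then
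$$\frac{z_{i-1}}{2a}\le g_i\le\frac{z_{i-1}}a,\qquad z_i\le(1+1/a)z_{i-1}\le2z_{i-1}.$$
In particular, $T:=\ln(z_{2p+1}/a)\le3p/a$. The first hypothesis therefore gives $j_{2p+1}\le M$. So does the second, because then $j_i=i$ for $i\le2p+1$.

Let $f(t)=\ln(1+t/a)/T$ and $\beta=1/(192ap)$. On $[j_{i-1},j_{i+1}]$ we have $-f''\ge1/(Tz_{i+1}^2)$. We also have $g_ig_{i+1}\ge z_{i+1}^2/(32a^2)$. For $1\le i\le2p$, the slope of the piecewise linear interpolant of $f$ thus drops at $j_i$ by at least
$$\frac{g_i+g_{i+1}}{2Tz_{i+1}^2}\ \ge\ \frac1{64a^2T}\Big(\frac1{g_i}+\frac1{g_{i+1}}\Big)\ \ge\ \beta\Big(\frac1{g_i}+\frac1{g_{i+1}}\Big).\tag{4}$$
Its last increment satisfies
$$f(j_{2p+1})-f(j_{2p})\ge\frac{g_{2p+1}}{Tz_{2p+1}}\ge\frac1{4aT}\ge\beta.\tag{5}$$

For $x\in[0,1]^{2p}$, let $h_x$ be piecewise linear with $h_x(0)=0$, with $h_x(j_i)=f(j_i)+\beta x_i$ for $i\in[2p]$, and with $h_x=1$ from $j_{2p+1}$ onward. The perturbation reduces the drop in slope at $j_i$ by at most $\beta(1/g_i+1/g_{i+1})$, and it reduces the last increment by at most $\beta$. By (4) and (5), $h_x$ is concave and non-decreasing.

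Take $X$ from (1). For $x\in X$, put $\pi_x=\pi_{h_x}$ and
$$L_x:=\frac1{2p}\sum_{i=1}^{2p}x_i\mathbf 1_{[j_i]}\in[0,1]^M.$$
By (3), distinct $x,y\in X$ satisfy
$$\pi_x(L_x)-\pi_y(L_x)=\frac\beta{2p}(x-y)^\top x\ge\frac\beta{8A^2}=\gamma.\qquad\square$$

**Lemma B.2.** *Let $m,A\ge1$ and $R\ge2$ be integers with $R^{mA}\le M$. There are spectral measures $\pi_\sigma$ and losses $L_\sigma\in[0,1]^M$, indexed by $\sigma\in[A]^m$, such that*
$$\pi_\sigma(L_\sigma)-\pi_\tau(L_\sigma)\ \ge\ \frac1{m^2}\Big(\big|\{b\mid\tau_b>\sigma_b\}\big|-\frac{2m}{R-1}\Big).$$

*Proof.* Put $j(b,s)=R^{(b-1)A+s-1}$, and define
$$\pi_\sigma(L):=\frac1m\sum_bV_L\big(j(b,\sigma_b)\big),\qquad L_\sigma:=\frac1m\sum_b\mathbf 1_{[j(b,\sigma_b)]}.$$
Then
$$m^2\pi_\tau(L_\sigma)=\sum_{b,b'}\min\Big\{1,\frac{j(b,\sigma_b)}{j(b',\tau_{b'})}\Big\}.$$

Terms with $b>b'$ equal 1 for every $\tau$. Terms with $b<b'$ lie in $[0,R^{-(b'-b)}]$, so their total lies in $[0,m/(R-1)]$. A term with $b=b'$ equals 1 if $\tau_b\le\sigma_b$, and is at most $1/R$ otherwise.

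Let $k$ be the number of indices with $\tau_b>\sigma_b$. Replacing $\pi_\sigma$ by $\pi_\tau$ lowers the sum by at least $k(1-1/R)-m/(R-1)$, which is at least $k-2m/(R-1)$. □

We now prove Lemma 3.5 in three cases that cover all parameters.

*Case 1: $M^2\varepsilon<2^{-18}$.* Apply Lemma B.1 with
$$a=M,\qquad p=\lfloor(M-1)/2\rfloor,\qquad A=\lfloor(1024M^2\varepsilon)^{-1/2}\rfloor\ge16 .$$
Then $\gamma\ge1/(768M^2A^2)>\varepsilon$ and $\log|\Sigma|\ge(M/16)\log A\ge c\Psi$.

*Case 2: $M^2\varepsilon\ge2^{-18}$ and $\varepsilon\log M\le6$.* Put $\Lambda=\log(2+M^2\varepsilon)\ge1$, and note that $\varepsilon\Lambda\le\varepsilon(2+2\log M)\le16$. Choose an absolute constant $c_1\in(0,2^{-21}]$ such that
$$\ln(1+\sqrt u/4)\ge c_1\log(2+u)\qquad\forall\,u\ge2^{-18}.$$
Apply Lemma B.1 with
$$a=4/\sqrt{\varepsilon\Lambda}\ge1,\qquad p=\lfloor c_1\sqrt{\Lambda/\varepsilon}\rfloor,\qquad A=16 .$$
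We have $p\ge1$ when $\varepsilon_0$ is small. Since $M/a\ge\sqrt{M^2\varepsilon}/4$, the choice of $c_1$ gives $a\ln(1+M/a)\ge ac_1\Lambda\ge3p$. Since $ap\le4c_1/\varepsilon$, we get $\gamma>\varepsilon$. Finally,
$$\log|\Sigma|\ge p\ge\tfrac12c_1\sqrt{\Lambda/\varepsilon}.$$

It remains to check that $\sqrt{\Lambda/\varepsilon}\ge c\Psi$ in this case. In the middle regime of $\Psi$ the two quantities are equal. If $M^2\varepsilon<1$, then $\Psi\le CM\le C\varepsilon^{-1/2}$. If $\varepsilon\log M\ge1$, then $\Psi\le3/\varepsilon$, while $M^2\varepsilon\ge M$ gives $\Lambda\ge\log M\ge1/\varepsilon$.

*Case 3: $\varepsilon\log M>6$.* Apply Lemma B.2 with
$$p=\lfloor1/(32\varepsilon)\rfloor\ge1,\qquad m=2p,\qquad R=17,\qquad A=\lfloor3\varepsilon\log M\rfloor\ge16 .$$
These values satisfy $R^{mA}\le M$. Lemma 2.5 gives at least $A^{p/4}$ words in $[A]^p$, any two of which differ in at least $p/2$ places. Replace every letter $s$ by the pair $(s,A+1-s)$.

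Each place where two original words differ now gives exactly one index $b$ with $\tau_b>\sigma_b$. The separation is therefore at least
$$\frac{m/4-m/8}{m^2}=\frac1{16p}>\varepsilon ,$$
and $\log|\Sigma|\ge(p/4)\log A\ge c\Psi$. □

## C Proof of Proposition 3.6

**Lower bound.** If $\varepsilon\ge1/16$, take $k=1$ and $m=2$. Otherwise take $k=\lceil1/(16\varepsilon)\rceil-1$ and $m=4k$. In both cases,
$$k/m^2>\varepsilon,\qquad m-2k+1\ge\max\{1,\ 1/(8\varepsilon)-1\}.$$
Choose an integer $R$, depending only on $\varepsilon$, such that $(k-2m/(R-1))/m^2>\varepsilon$. Put $A=\lfloor\log M/(m\log R)\rfloor$.

As in the codes of Varshamov (1973), classify the words $\sigma\in[A]^m$ by their moments $\sum_b\sigma_bb^i$ for $0\le i\le2k-2$. Each moment is a positive integer no larger than $Am^{2k-1}$. Some class $\Sigma$ therefore contains at least $m^{-(2k-1)^2}A^{m-2k+1}$ words.

Let $\sigma$ and $\tau$ be distinct words in $\Sigma$, and let $I=\{b\mid\tau_b>\sigma_b\}$. Suppose that $|I|<k$. The polynomial
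$$f(t):=-\prod_{b\in I}\big((t-b)^2-\tfrac14\big)$$
has degree at most $2k-2$. It is positive on $I$ and negative at all other integers. Hence $\sum_b(\tau_b-\sigma_b)f(b)>0$, which contradicts the equality of the moments. Thus $|I|\ge k$, and Lemmas B.2 and 2.3 give the lower bound.

**Upper bound.** We average over shifts of a coarse grid of loss values, so that convexity halves the rounding error. Put $m=\lfloor1/(2\varepsilon)\rfloor+1$. Choose an integer $Q$ such that $\delta=1/Q$ satisfies $1/(2m)+3\delta\le\varepsilon$.

Let $\Gamma$ consist of 0 and the integers $\lceil(1+\delta)^i\rceil\le M$ for $i\ge0$. Then $|\Gamma|\le C_\varepsilon\log M$. For $s\in[Q]$, define levels
$$t_{s,0}=0,\qquad t_{s,k}=\frac{s+(k-1)Q}{mQ}\quad(k\in[m]).$$
Compare each sure loss $\delta,2\delta,\dots,1$ with every lottery
$$\sum_{k=1}^m(t_{s,k}-t_{s,k-1})\mathbf 1_{[j_k]},\qquad s\in[Q],\quad j_1\ge\dots\ge j_m\ \text{ in }\Gamma.\tag{6}$$
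This requires at most $Q^2|\Gamma|^m$ comparisons, and each lottery takes at most $m+1$ values.

Fix $L\in[0,1]^M$, which we may assume is sorted in decreasing order. Let $J(t)=|\{i\mid L_i\ge t\}|$. Let $J'(t)$ be the largest element of $\Gamma$ not exceeding $J(t)$, so that $J'(t)\ge J(t)/(1+\delta)$. Let $G_s$ be the lottery (6) with $j_k=J'(t_{s,k})$. Then $G_s\le L$.

Define $\bar G=Q^{-1}\sum_sG_s$. With $t$ ranging over the multiples of $1/(mQ)$ in $(0,1]$, we have
$$\bar G=\sum_tw_t\mathbf 1_{[J'(t)]},\qquad w_t=\frac{\min\{t,1/m\}}Q,\qquad\sum_tw_t\le1 .$$
Let $\bar H=\sum_tw_t\mathbf 1_{[J(t)]}$. Replacing $J$ by $J'$ changes each value $\min\{1,J/j\}$ by at most $\delta$, so $d(\bar H,\bar G)\le\delta$. Moreover,
$$\sum_t\Big(\frac1{mQ}-w_t\Big)=\frac{Q-1}{2mQ}\le\frac1{2m},$$
and all the summands are non-negative. It follows that
$$\bar H_i=\sum_{t\le L_i}w_t\ \ge\ L_i-\delta-\frac1{2m}.$$

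Every $\rho'$ consistent with the answers satisfies $\rho'(G_s)\le\rho(G_s)+\delta\le\rho(L)+\delta$. Monotonicity, Lemma 3.3 and convexity now give
$$\rho'(L)\le\rho'(\bar G)+\frac1{2m}+2\delta\le\frac1Q\sum_s\rho'(G_s)+\frac1{2m}+2\delta\le\rho(L)+\varepsilon.\qquad\square$$
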